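# A Factor-Two Threshold for Approximating the Bayesian Penalty of Well-Specified Gaussian Bow-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based methods for learning acyclic directed mixed graphs (ADMGs) use BIC as a substitute for the marginal likelihood. BIC charges $\ln n$ for each of the $|E|$ edges. In a singular model, the marginal likelihood can charge for a smaller *effective number of edges*, which is determined by Watanabe's learning coefficient. We determine how well this number can be approximated for linear Gaussian models that contain the true distribution. It always lies between $|E|/2$ and $|E|$. Approximating it within any constant factor below two is NP-hard, even for bow-free graphs whose true parameters are given. A corresponding threshold holds for the marginal likelihood itself at polynomial sample sizes, under uniform priors on bounded parameter sets and for well-conditioned sample covariance matrices in the model. The hard bow-free instances are necessarily nongeneric. If bows are allowed, hardness holds at generic distributions of a directed acyclic subgraph, and so applies to the coefficients used by the singular BIC. When districts have bounded size, we compute the effective number of edges exactly in polynomial time from rational true parameters, with no bound on parent set sizes.

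## 1 INTRODUCTION

ADMGs represent direct causal effects by directed edges and unmeasured confounding by bidirected edges. For Gaussian data, they can be learned by greedy search (Nowzohour et al., 2017), continuous optimization (Bhattacharya et al., 2021) or integer programming (Dash et al., 2025). All these methods optimize a version of the Bayesian information criterion (BIC). Its justification is that, in a regular model, it approximates twice the log marginal likelihood (Schwarz, 1978).

Arid graphs are globally identifiable and regular (Drton et al., 2011; Shpitser et al., 2018). Bow-free graphs are identifiable almost everywhere (Brito and Pearl, 2002), but need not be identifiable everywhere (Drton et al., 2009). Dash et al. (2025) point out that their objective may therefore approximate the marginal likelihood poorly. They call for further work on scores for non-regular graphs, and note that a tractable, decomposable score would extend their method to general linear structural equation models.

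Singular learning theory replaces the parameter count in BIC by twice a *learning coefficient* (Watanabe, 2009). The singular BIC of Drton and Plummer (2017) requires these coefficients at generic points of submodels. They have been calculated for particular families, including Gaussian latent trees (Drton et al., 2017) and some factor analysis models (Drton et al., 2025). The closest work on ADMGs is by Zhou et al. (2026), who avoid calculating them by using WBIC, an expectation under a tempered posterior (Watanabe, 2013). These results leave open how wrong the BIC penalty of an ADMG can be, and whether an efficient method can do better.

**Main Contributions** We answer both questions for linear Gaussian models that contain the true distribution. An elementary rank argument shows that BIC overstates the penalty by a factor of at most two (Theorem 3.1). Our main result is that no polynomial-time algorithm attains a smaller constant factor unless P = NP, even on bow-free graphs (Theorem 3.4). Theorem 3.5 gives matching finite-sample bounds for uniform priors and well-conditioned sample covariance matrices in the model. We know of no earlier hardness result for the learning coefficients of these models.

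We also locate the source of the difficulty. The BIC penalty is correct throughout the model exactly for arid graphs, and at generic points of all graphical submodels exactly for bow-free graphs (Theorem 3.2). At other points, bow-free graphs reproduce the learning coefficient of any system of rational polynomial equations with a real solution, up to a known shift (Theorem 3.3). For bounded district size, the penalty at given rational parameters can nevertheless be computed exactly in polynomial time, one c-component at a time (Theorem 4.1).

## 2 SCORING PROBLEM

### 2.1 Preliminaries

Let $\mathcal G$ be an ADMG on nodes $1,\dots,d$, numbered in topological order. Its edge set $E$ consists of directed edges $E_d$ and bidirected edges $E_b$. Nodes joined by a bidirected edge are *spouses*, and $\mathrm{pa}(v)$ is the parent set of $v$. A *district* is a connected component of the bidirected part. Its *c-component* consists of its bidirected edges and all directed edges pointing into it.

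A *bow* is a pair of nodes joined by both kinds of edge. A graph is *arid* if no set of two or more nodes induces both a connected bidirected graph and a directed graph in which every node has a path to a common sink. Arid graphs are bow-free.

### 2.2 Graphical Models

The model is $X=BX+\epsilon$ with $\epsilon\sim N(0,\Omega)$. Here $B_{vu}=0$ unless $u\to v$, and $\Omega$ is positive definite with $\Omega_{uv}=0$ for distinct non-spouses. The parameter $\theta=(B,\Omega)$ has $d+|E|$ free entries. The covariance matrices
$$\Sigma(\theta)=(I-B)^{-1}\Omega(I-B)^{-T}$$
form the model $\mathcal M(\mathcal G)$.

Fix $\Sigma=(\sigma_{uv})\in\mathcal M(\mathcal G)$, and view $X_1,\dots,X_d$ as vectors with Gram matrix $\Sigma$. Each $B$ defines residuals
$$r_v=X_v-\sum_{u\in\mathrm{pa}(v)}B_{vu}X_u,$$
whose Gram matrix is $W(B)=(I-B)\Sigma(I-B)^T$. The *residual equations* are $F(B)=0$, where
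$$F(B)=\big(\langle r_u,r_v\rangle:\ u<v,\ u\text{ and }v\text{ not spouses}\big).$$
We have $\Sigma(\theta)=\Sigma$ exactly when $F(B)=0$ and $\Omega=W(B)$. The Kullback–Leibler divergence from $N(0,\Sigma)$ to $N(0,\Sigma(\theta))$ is
$$K(\theta)=\tfrac12\big[\ln\det\Omega+\mathrm{tr}(\Omega^{-1}W(B))-\ln\det\Sigma-d\big].\tag{1}$$

### 2.3 Graph Scores

For a nonnegative analytic function $f$ with $f(x)=0$, define
$$\tau(f,x)=\sup\{t\ge0: f^{-t/2}\text{ is integrable near }x\}.$$
We set $\tau(f,x)=0$ if $f$ vanishes identically. Let $\tau(f)$ be the infimum of $\tau(f,x)$ over all zeros. We use the following standard facts (Watanabe, 2009; Lin, 2017).

- **(T1)** $\tau(f,x)$ is unchanged by analytic changes of coordinates, and by replacing $f$ with a function that is within constant factors of it near $x$.
- **(T2)** $\tau$ is additive over sums of functions in disjoint sets of variables, and $\tau(x^2,0)=1$.
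- **(T3)** At a zero $x$ of an analytic map $F$, the value $\tau(\|F\|^2,x)$ is at least the rank of the Jacobian. It is at most the codimension of any affine space of zeros through $x$.
- **(T4)** Suppose $f$ is locally within constant factors of one rational function. Then the infimum $\tau(f)$ is attained. On a compact semialgebraic set, $\{f\le\eta^2\}$ has volume at most $\eta^{\tau(f)-o(1)}$ as $\eta\to0$. The volume is $\eta^{\tau(f)+o(1)}$ if a minimizing zero is in the interior of the set.

The learning coefficient is $\lambda=\tau(K)/2$. We define the **effective number of edges** as
$$e(\mathcal G,\Sigma)=2\lambda-d.$$

For $n$ independent samples, let $\hat L$ be the supremum of the likelihood, let $Z$ be the marginal likelihood, and put
$$\mathrm{BIC}=2\ln\hat L-(d+|E|)\ln n.$$
Suppose the prior has a smooth positive density on a compact semialgebraic set that is the closure of its interior, and that this interior contains a minimizing zero of $K$. Watanabe's expansion (Watanabe, 2009; see also Drton and Plummer, 2017) then reads
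$$2\ln Z=\mathrm{BIC}+\big(|E|-e(\mathcal G,\Sigma)\big)\ln n+O_p(\ln\ln n).\tag{2}$$
Thus a corrected BIC must replace $|E|$ by $e(\mathcal G,\Sigma)$.

**Proposition 2.1.** *For $\Sigma\in\mathcal M(\mathcal G)$, we have $e(\mathcal G,\Sigma)=|E_b|+\tau(\|F\|^2)$. Moreover, $e(\mathcal G,\Sigma)$ is a sum of terms, each depending only on $\Sigma$ and one c-component.*

The second statement comes from the known factorization of the likelihood over districts (Nowzohour et al., 2017). Proofs are given in Appendix A.

## 3 PENALTIES FOR BOW-FREE AND ARID GRAPHS

### 3.1 Accuracy of BIC

Let $E_{\rm in}$ be the set of edges, of either kind, whose ends lie in the same district.

**Theorem 3.1.** *For every ADMG $\mathcal G$ and every $\Sigma\in\mathcal M(\mathcal G)$,*
$$\tfrac12|E|\ \le\ |E|-\tfrac12|E_{\rm in}|\ \le\ e(\mathcal G,\Sigma)\ \le\ |E|.$$

The next result translates known identifiability properties into statements about the penalty. Part (a) builds on Drton et al. (2011). Part (b) uses the good behavior of bow-free graphs at the identity matrix, an idea also used by van Ommen (2024).

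**Theorem 3.2.**

*(a) We have $e(\mathcal G,\Sigma)=|E|$ for all $\Sigma\in\mathcal M(\mathcal G)$ if and only if $\mathcal G$ is arid.*

*(b) Let $\mathcal G$ be bow-free, and let $\mathcal H$ be any ADMG on the same nodes. For almost every parameter of $\mathcal H$, the resulting $\Sigma$ either lies outside $\mathcal M(\mathcal G)$ or satisfies $e(\mathcal G,\Sigma)=|E|$. If $\mathcal G$ has a bow, this fails already for the empty graph $\mathcal H$.*

At the exceptional distributions, bow-freeness does not restrict the size of the correction $|E|-e$ to any special set of values. This is a universality statement in the spirit of Mnëv (1988).

**Theorem 3.3.** *Let $f_1,\dots,f_m\in\mathbb Q[x_1,\dots,x_N]$ have a common real zero. There are a bow-free graph $\mathcal G$ and a rational $\Sigma\in\mathcal M(\mathcal G)$ such that*
$$|E|-e(\mathcal G,\Sigma)=N-\tau\Big(\sum_j f_j^2\Big).$$

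For instance, $f=x^a$ gives $|E|-e=1-1/a$. So the effective number of edges need not be a rank or a dimension.

### 3.2 Hardness of Improving on BIC

A four-node example shows the mechanism. Take the edges
$$s\to u,\quad s\leftrightarrow u,\quad v_1\leftrightarrow v_2,\quad u\to v_i,\quad s\leftrightarrow v_i\qquad(i=1,2),$$
and let $\sigma_{su}$ be the only nonzero off-diagonal covariance. Then
$$F(B)=-(\sigma_{uu}-B_{us}\sigma_{su})\,(B_{v_1u},B_{v_2u}).$$
At the regression coefficient $B_{us}=\sigma_{su}/\sigma_{ss}$, the local value of $\tau$ is 2. At $B_{us}=\sigma_{uu}/\sigma_{su}$, both remaining coefficients become free and the value is 1.

The penalty can therefore be decided by parameters far from the ones that generated the data. Our reduction makes such parameters exist exactly when a Boolean formula is satisfiable, and makes them free almost half of all edge coefficients.

**Theorem 3.4.** *For every fixed $0<\varepsilon<1/4$, it is NP-hard to distinguish*
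$$e(\mathcal G,\Sigma)\le(\tfrac12+\varepsilon)|E|\qquad\text{from}\qquad e(\mathcal G,\Sigma)\ge(1-\varepsilon)|E|$$
*in each of the following settings.*

*(a) The input is a bow-free graph $\mathcal G$ and an integer parameter $\theta^0$, and $\Sigma=\Sigma(\theta^0)$.*

*(b) The input is an ADMG $\mathcal G$ and a subgraph $\mathcal H$ with no bidirected edges. The same alternative holds for every $\Sigma$ generated by $\mathcal H$ with nonzero edge coefficients.*

*The instances satisfy $d\le\varepsilon|E|$. Hence approximating either $e$ or $\lambda$ within any constant factor below two is NP-hard.*

Part (b) concerns the generic coefficients required by the singular BIC. By Theorem 3.2(b), it has no bow-free analogue.

### 3.3 Finite Samples

A method such as WBIC estimates $Z$ without computing $\lambda$. We show that $Z$ has a corresponding threshold.

For $\kappa\ge4$, let $\Theta_\kappa$ be the set of parameters with $\Omega\succeq I/\kappa$ and all entries at most $\kappa$ in absolute value. Use the uniform prior on $\Theta_\kappa$. The data are given by $n\ge3$ and the sample covariance matrix $S$. Call an input *admissible* if $I/\kappa\preceq S\preceq\kappa I$ and $S=\Sigma(\theta^0)$ for some $\theta^0\in\Theta_{\kappa/2}$. For such inputs, BIC has a closed form.

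**Theorem 3.5.**

*(a) For every ADMG and every admissible input,*
$$-\Delta\le2\ln Z-\mathrm{BIC}\le\tfrac12|E|\ln n+\Delta,$$
*where $\Delta=O\big((d+|E|)\ln(d\kappa\ln n)\big)$ with an absolute implied constant.*

*(b) There is a constant $c$ with the following property. For every $0<\varepsilon<1/4$ and every sufficiently large integer $C$, it is NP-hard to approximate $2\ln Z$ within $(\frac14-\varepsilon)|E|\ln n$ on admissible inputs with $\mathcal G$ connected and bow-free, $\kappa=d^c$ and $n=d^C$.*

On the inputs in (b), part (a) shows that $\mathrm{BIC}+\frac14|E|\ln n$ has error at most $(\frac14+\varepsilon)|E|\ln n$ when $C$ is large. In this regime, BIC with a rescaled edge penalty has the best worst-case error constant attainable in polynomial time, unless P = NP.

## 4 AN EXACT METHOD FOR SMALL DISTRICTS

The hard graphs have large districts. Exact structure learning usually bounds the district size, and this restriction also makes the penalty tractable.

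**Theorem 4.1.** *Fix $p$. Given an ADMG $\mathcal G$ whose districts have at most $p$ nodes, and a rational parameter $\theta^0$, one can compute $e(\mathcal G,\Sigma(\theta^0))$ exactly in polynomial time. Bows and parent sets of any size are allowed.*

The method has two steps. First, we eliminate the directed coefficients of a c-component, which leaves at most $p(p+1)/2$ variables. Second, we find the rate at which a sublevel set in these variables loses volume.

Volumes of semialgebraic families involve logarithms and are generally not semialgebraic (Comte et al., 2000). We replace the volume by a semialgebraic quantity with the same exponent. Quantifier elimination then finds the exponent, without constructing a resolution of singularities.

## 5 CONCLUSION

For well-specified Gaussian ADMGs, the BIC penalty is within a factor of two of the Bayesian penalty, and improving this constant is NP-hard even for bow-free graphs. For bounded districts, the exact penalty is computable in polynomial time and has the c-component decomposition that integer programming methods need.

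Our results do not cover graphs that fail to contain the true distribution. Theorem 4.1 evaluates the penalty at supplied parameters and does not estimate it from data. The degree of its running time depends on $p$, and we have not implemented it.

## A PROOFS

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

### A.1 Proof of Proposition 2.1

Let $\mu_i$ be the eigenvalues of $\Omega^{-1}W(B)$. Since $\det W(B)=\det\Sigma$,
$$2K=\sum_i(\mu_i-1-\ln\mu_i),\qquad \sum_i(\mu_i-1)^2=\|\Omega^{-1/2}(W(B)-\Omega)\Omega^{-1/2}\|_F^2.$$
The function $\mu-1-\ln\mu$ is within constant factors of $(\mu-1)^2$ on $[1/2,3/2]$, and is bounded away from zero elsewhere. Therefore
$$K(\theta)\asymp\|\Omega-W(B)\|_F^2\tag{3}$$
whenever $K$ is below a small absolute constant or $\|\Omega^{-1}\|\,\|\Omega-W(B)\|_F\le1/2$. The factors in (3) are $O(\|\Omega\|^2+\|\Omega^{-1}\|^2)$.

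Replace each free entry $\Omega_{uv}$ by the coordinate $\Omega_{uv}-W(B)_{uv}$. The remaining entries of $\Omega-W(B)$ are those of $-F(B)$. By (T1) and (T2),
$$\tau(K)=d+|E_b|+\tau(\|F\|^2).$$

Next, let $\theta_D=(B_D,\Omega_D)$ be the parameters of the c-component with district $D$. Since $\Omega$ is block diagonal, (1) is a constant plus a sum of functions
$$g_D(\theta_D)=\tfrac12\big[\ln\det\Omega_D+\mathrm{tr}(\Omega_D^{-1}W(B)_{DD})\big].$$
Take $\theta^0$ with $K(\theta^0)=0$, and put $K_D=g_D-g_D(\theta_D^0)$. This is the restriction of $K$ obtained by fixing the other districts at $\theta^0$, so it is nonnegative. Hence $K_D=g_D-\min g_D$, which depends only on $\Sigma$ and the c-component. As $K=\sum_DK_D$, (T2) gives
$$e(\mathcal G,\Sigma)=\sum_D\big(\tau(K_D)-|D|\big).\tag{4}$$
□

### A.2 Proof of Theorem 3.1

By (T3), $\tau(\|F\|^2)\le|E_d|$. This proves the upper bound.

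Fix a zero $B$ of $F$, and put $\Omega=W(B)$. For each node $v$, let
$$N_v=\{Y\in\mathrm{span}(X_{\mathrm{pa}(v)}):\ \langle Y,r_u\rangle=0\text{ for every non-spouse }u<v\}.$$
Group the entries of $F$ by their larger node, and the variables by rows of $B$. The Jacobian is block triangular, and the kernel of its $v$th diagonal block is isomorphic to $N_v$. Thus
$$\tau(\|F\|^2,B)\ge|E_d|-\sum_v\dim N_v.\tag{5}$$

The vectors $r_1,\dots,r_{v-1}$ form a basis of $\mathrm{span}(X_1,\dots,X_{v-1})$. So $Y\in N_v$ is determined by its inner products with the residuals of the earlier spouses of $v$. Hence $\dim N_v$ is at most the number of these spouses.

Now write a nonzero $Y\in N_v$ as
$$Y=\sum_{u\in\mathrm{pa}(v)}c_uX_u=\sum_{u<v}\gamma_ur_u,\qquad\text{so that}\qquad c_u=\gamma_u-\sum_{w<v}B_{wu}\gamma_w.\tag{6}$$
Let $D$ be the district of $v$, and let $J=\{u<v:u\notin D\}$. Orthogonality gives $\Omega_{JJ}\gamma_J=0$, so $\gamma_J=0$. By (6), the supports of $c$ and $\gamma$ have the same last node, which must lie in $D$. Restricting $c$ to $\mathrm{pa}(v)\cap D$ is therefore injective on $N_v$, and $\dim N_v\le|\mathrm{pa}(v)\cap D|$.

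Averaging the two bounds and summing over $v$ gives $\sum_v\dim N_v\le|E_{\rm in}|/2$. Now apply (5) and Proposition 2.1. □

### A.3 Proof of Theorem 3.2

(a) Suppose $N_v\ne0$ at some zero of $F$, and let $A$ be the support of $\gamma$ in (6). Consider the bidirected graph induced on $A$. If a component $A'$ contained no spouse of $v$, we would have $\Omega_{A'A'}\gamma_{A'}=0$, which is impossible. So $A\cup\{v\}$ is connected by bidirected edges. By (6), every node of $A$ is a parent of $v$ or has a child in $A$. Thus $A\cup\{v\}$ violates aridity. For arid graphs, (5) therefore gives $e=|E|$.

Conversely, Drton et al. (2011) prove that $\theta\mapsto\Sigma(\theta)$ is not injective if $\mathcal G$ is not arid. So for some $\Sigma$, the map $F$ has two distinct zeros. Let $v$ be the first row in which they differ. With the earlier rows fixed, the equations among nodes $1,\dots,v$ are affine in row $v$, so they hold along a line.

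Keep the leading $v\times v$ block of $\Sigma$, make the later variables independent of each other and of the first $v$, and set the later rows of $B$ to zero. All residual equations now hold along a line. By (T3), $e\le|E|-1$.

(b) In a bow-free graph, a parent is never a spouse. So row $v$ of a zero of $F$ satisfies $\langle r_u,r_v\rangle=0$ for $u\in\mathrm{pa}(v)$. Given the earlier rows, this is a square linear system with matrix
$$A_v=(\langle r_u,X_w\rangle)_{u,w\in\mathrm{pa}(v)}.$$
At $\Sigma=I$, induction shows that every row is zero and every $A_v$ is the identity.

Applying Cramer's rule successively yields a polynomial $\pi$ with $\pi(I)\ne0$ such that, whenever $\pi(\Sigma)\neq0$, the rows are uniquely determined and all $A_v$ are invertible. For such $\Sigma\in\mathcal M(\mathcal G)$, all $N_v$ vanish and $e=|E|$. The composition of $\pi$ with the parametrization of $\mathcal H$ is a polynomial that is nonzero at $(0,I)$. It is therefore nonzero almost everywhere.

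Finally, suppose $u\to v$ belongs to a bow and $\Sigma$ is diagonal. Every $B$ supported on the entry $B_{vu}$ is a zero of $F$, so $e\le|E|-1$. □

### A.4 Removing Bows, and Proof of Theorem 3.3

**Lemma A.1.** *Let $\mathcal G$ have $q$ bows, and let $\Sigma\in\mathcal M(\mathcal G)$. One can construct a bow-free graph $\mathcal G'$ with $3q$ more nodes and $6q$ more edges, and a matrix $\Sigma'\in\mathcal M(\mathcal G')$, such that*
$$e(\mathcal G',\Sigma')=e(\mathcal G,\Sigma)+6q.$$

*Proof.* For each bow with directed edge $i\to j$, delete that directed edge. Add three nodes $a,b,g$ and the edges
$$a\to b\to g\to j,\qquad i\to g,\qquad a\leftrightarrow g,\quad a\leftrightarrow j,\quad b\leftrightarrow j.$$
The resulting graph is acyclic and bow-free. For each bow, take three new orthonormal vectors $f_1,f_2,f_3$, orthogonal to everything else, and set
$$X_a=f_1,\qquad X_b=2f_1+f_2,\qquad X_g=X_i+f_1+f_2+f_3.$$
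The original vectors are unchanged. Let $\Sigma'$ be the resulting Gram matrix.

Identify the coefficient of $g\to j$ with $B_{ji}$. Let $\alpha,\beta,\gamma$ be the coefficients of $a\to b$, $b\to g$ and $i\to g$. The new residuals are
$$r_a=f_1,\qquad r_b=(2-\alpha)f_1+f_2,$$
$$r_g=(1-\gamma)X_i+(1-2\beta)f_1+(1-\beta)f_2+f_3.$$
The residual of $j$ acquires the extra term $-B_{ji}(f_1+f_2+f_3)$. Each bow has its own three vectors, so the residual equations between original nodes are exactly $F(B)=0$.

Let $\xi$ collect the differences $(\alpha-2,\beta-1,\gamma-1)$ over all bows. At $\xi=0$, we have $r_b=f_2$ and $r_g=f_3-f_1$. The latter is orthogonal to $f_1+f_2+f_3$, so every equation involving a new node holds.

Conversely, the new residual map $F'$ includes the entries
$$2-\alpha,\qquad(2-\alpha)(1-2\beta)+(1-\beta),\qquad(1-\gamma)\langle X_i,r_w\rangle\quad(w\le i),$$
where $w$ ranges over original nodes. The vector $(\langle X_i,r_w\rangle)_{w\le i}$ has norm at least $\sigma_{ii}/\|(I-B)^{-1}\|$. Therefore
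$$\|F'\|^2\asymp\|F\|^2+\|\xi\|^2\tag{7}$$
on bounded sets. The factors are polynomial in the number of nodes, the size of the coefficients, and the norms of $\Sigma$, $\Sigma^{-1}$ and $(I-B)^{-1}$.

By (T1) and (T2), $\tau(\|F'\|^2)=\tau(\|F\|^2)+3q$. There are also $3q$ new bidirected edges, so Proposition 2.1 completes the proof. □

*Proof of Theorem 3.3.* Introducing a variable $y$ with an equation $y-x_ix_j=0$ raises both $N$ and $\tau$ by one. So we may assume that every $f_j$ has degree at most two.

For each $j$, introduce a copy $x^j$ of the vector $x$ and scalars $y_{1j},\dots,y_{Nj}$. Choose $\tilde f_j(x,x^j)$, affine in each argument, with $\tilde f_j(x,x)=f_j(x)$. By (T1) and (T2), the system
$$x_i-y_{ij}=0,\qquad y_{ij}-x_i^j=0,\qquad\tilde f_j(x,x^j)=0$$
has the same difference between its number of variables and its value of $\tau$. Its variables fall into groups $x$, $x^j$ and $\{y_{ij}\}$. Each equation is bi-affine in two groups, and each pair of groups has at most one equation.

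Create a node for each group, and give it a private parent for each variable in the group. For two group nodes $u,w$, the product $\langle r_u,r_w\rangle$ is bi-affine in their rows of $B$. Its coefficients are, up to sign, the entries of the block of $\Sigma$ between $\{u\}\cup\mathrm{pa}(u)$ and $\{w\}\cup\mathrm{pa}(w)$.

These blocks are disjoint. So we can choose $\Sigma=I+\eta A$, with $\eta>0$ small and rational, to realize $\eta$ times every equation. Make all pairs of nodes spouses, except the pairs that carry equations. Proposition 2.1 gives the required value of $|E|-e$. Lemma A.1 removes the bows and preserves this value. □

### A.5 Proof of Theorem 3.4

We reduce from satisfiability of formulas in which each clause has at most three distinct variables and any two clauses share at most one variable. This problem is NP-complete by a standard transformation (Tovey, 1984). Repeat clauses until each variable occurs at least three times, give each occurrence its own variable, and link the copies by a cycle of implications. Say that two clauses *conflict* if they share a variable with opposite signs.

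**The core.** The core has a node $c$ for each variable, a node $w$ for each clause, and three further nodes $t,s,u$. Its directed edges are:

- $c\to w$ whenever variable $c$ occurs in clause $w$;
- $w\to t$ for every clause, and $c\to s$ for every variable;
- $t\to s$, $t\to u$ and $s\to u$.

All pairs of core nodes are spouses, except $\{s,u\}$, the pairs $\{s,w\}$, and the pairs of conflicting clauses. Let $h$ be the number of edges in the core.

**The graph.** Fix an integer $L\ge1/\varepsilon$, and put $M=4Lh$ and $k=LM$. Take $k$ disjoint copies of the core and $M$ sink nodes. The sinks are spouses of one another. For each sink $v$ and each copy, add $u\to v$ and $s\leftrightarrow v$. This defines $\mathcal G$, and its size is polynomial in that of the formula.

Let $\mathcal H$ consist of the edges $w\to t$ and $s\to u$ in every copy. Let $\Sigma$ be generated by $\mathcal H$ with any nonzero coefficients. Its nonzero off-diagonal entries are exactly the $\sigma_{wt}$ and $\sigma_{su}$.

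**The residual equations.** Within one copy, write $x=B_{us}$, $y=B_{st}$ and $z=B_{ut}$. Then
$$r_w=X_w-\sum_{c\in w}B_{wc}X_c,\qquad r_s=X_s-yX_t-\sum_cB_{sc}X_c,\qquad r_u=X_u-xX_s-zX_t.$$
Residuals in different copies are orthogonal. The residual of a sink is orthogonal to every $r_c$, $r_w$ and $r_t$. So the only nontrivial equations are the following, in each copy:
$$\sigma_{su}-x\sigma_{ss}+yz\sigma_{tt}=0,\tag{8}$$
$$-y\sigma_{wt}+\sum_{c\in w}B_{sc}B_{wc}\sigma_{cc}=0\qquad\text{for each clause }w,\tag{9}$$
$$B_{wc}B_{w'c}\sigma_{cc}=0\qquad\text{if }w,w'\text{ conflict in }c,\tag{10}$$
$$B_{vu}(\sigma_{uu}-x\sigma_{su})=0\qquad\text{for each sink }v.\tag{11}$$

**Satisfiable formulas.** Fix a satisfying assignment. In every copy, set $y=1$ and all $B_{sc}=1$. For each clause $w$, choose one variable $c$ whose value satisfies it. Set $B_{wc}=\sigma_{wt}/\sigma_{cc}$, and set the rest of row $w$ to zero. Then (9) and (10) hold. Set row $t$ to zero, put $x=\sigma_{uu}/\sigma_{su}$, and solve (8) for $z$.

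Now (11) holds for all values of the $kM$ sink coefficients. Thus $F$ vanishes on an affine space of dimension $kM$, and (T3) gives
$$e\le|E|-kM.\tag{12}$$

**Unsatisfiable formulas.** Consider any zero of $F$, and suppose that $y\ne0$ in some copy. By (9), every clause $w$ has a variable $c$ with $B_{wc}\ne0$. Assign that variable so as to satisfy $w$. By (10), these assignments are consistent. The formula would then be satisfiable.

Hence $y=0$ in every copy, and (8) gives $x=\sigma_{su}/\sigma_{ss}$. The second factor in (11) is then $\sigma_{uu}-\sigma_{su}^2/\sigma_{ss}>0$. So the Jacobian has rank at least $kM$ at every zero. Since $|E_b|\ge kM$,
$$e\ge2kM.\tag{13}$$

**The gap.** All bows lie in the cores, and each core has at most $h/2$ of them. Lemma A.1 preserves (12) and (13). Both before and after applying it,
$$2kM\le|E|\le2kM+\binom M2+4kh\le(2+2/L)kM,$$
$$d\le M+3kh\le|E|/L.$$
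Thus (12) gives $e\le(\frac12+\varepsilon)|E|$, and (13) gives $e\ge(1-\varepsilon)|E|$. This proves (b).

For (a), give $\mathcal H$ unit coefficients and unit error variances, and apply Lemma A.1. Extend the coefficients of $\mathcal H$ by zeros on the other original edges and by $(\alpha,\beta,\gamma)=(2,1,1)$ for each bow. This gives an integer zero $B^0$ of $F'$. We supply $\theta^0=(B^0,W(B^0))$, with $W$ computed from $\Sigma'$. □

### A.6 Proof of Theorem 3.5

Define $K$, $W$ and $F$ with $\Sigma=S$. The likelihood is $\hat L e^{-nK(\theta)}$. Put $m=d+|E|\le d^2$, and call a factor *negligible* if its logarithm is $O(m\ln(d\kappa\ln n))$ in absolute value. The volume of $\Theta_\kappa$ lies between $d^{-m}$ and $(2\kappa)^m$, so it is negligible.

With $\eta^2=d^2\ln n/n$, and with volumes taken inside $\Theta_\kappa$,
$$\exp(-1)\,\frac{\mathrm{vol}\{K\le1/n\}}{\mathrm{vol}\,\Theta_\kappa}\ \le\ \frac Z{\hat L}\ \le\ n^{-d^2}+\frac{\mathrm{vol}\{K\le\eta^2\}}{\mathrm{vol}\,\Theta_\kappa}.\tag{14}$$

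(a) By (3), a box of side $n^{-1/2}(d\kappa)^{-O(1)}$ around $\theta^0$ lies in $\Theta_\kappa\cap\{K\le1/n\}$. This proves the lower bound.

For the upper bound, we may assume that $\eta$ is below a small absolute constant. Otherwise $\ln n=O(\ln(d\ln n))$, and $Z\le\hat L$ suffices. We bound the volume of $\{K\le\eta^2\}$ in two ways.

First, fix $B$. By (3), every free entry of $\Omega$ is confined to an interval of length $(d\kappa)^{O(1)}\eta$. So the volume is at most $n^{-(d+|E_b|)/2}$, up to a negligible factor.

Second, write $\Omega=T\Psi T$, where $T$ is positive diagonal and $\Psi$ has unit diagonal. Put $\Gamma=T^{-1}(I-B)$. The Jacobian determinant of this change of variables is negligible, and
$$2K=\ln\det\Psi-2\sum_i\ln\Gamma_{ii}+\mathrm{tr}(\Psi^{-1}\Gamma S\Gamma^T)-\ln\det S-d.$$
Since $\Psi\preceq dI$ and $S\succeq I/\kappa$, the function $K$ is strongly convex in $\Gamma$ with modulus $1/(d\kappa)$. It is also nonnegative. For fixed $\Psi$, the $d+|E_d|$ free entries of $\Gamma$ are therefore confined to a ball of radius $\sqrt{2d\kappa}\,\eta$. So the volume is at most $n^{-(d+|E_d|)/2}$, up to a negligible factor.

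Finally, $\max(|E_b|,|E_d|)\ge|E|/2$. Together with (14), this proves (a).

(b) Use the bow-free instances of Theorem 3.4(a), with $S=\Sigma'$. They are connected, so $d\le|E|+1$. Their directed paths have bounded length. The matrix $\Sigma'$ is itself generated by a directed acyclic graph of bounded depth, with bounded coefficients and unit error variances. Hence $\|\Sigma'\|$ and $\|\Sigma'^{-1}\|$ are $d^{O(1)}$.

We can therefore choose an absolute constant $c$ such that, with $\kappa=d^c$, we have $(B,W(B))\in\Theta_{\kappa/2}$ whenever all entries of $B$ are at most 3 in absolute value. In particular, the input is admissible. The factors in (3) and (7) are $d^{O(1)}$ on $\Theta_\kappa$, with exponents independent of $L$ and $C$.

Suppose the formula is satisfiable. Let the sink coefficients range over $[0,1]^{kM}$. Let the other coefficients lie within $n^{-1/2}d^{-c'}$ of the solution constructed in Section A.5, extended by $\xi=0$. Its entries are at most 2 in absolute value. Let the free entries of $\Omega$ lie within the same distance of those of $W(B)$. For a large absolute constant $c'$, all these parameters lie in $\Theta_\kappa$ and have $K\le1/n$. By (14),
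$$2\ln(Z/\hat L)\ge-(d+|E|-kM)\ln n-O(|E|\ln(d\ln n)).\tag{15}$$

Suppose the formula is unsatisfiable, and let $K\le\eta^2$. For large $C$, (3) and (7) show that (8)–(11) hold up to an error $\eta'=d^{O(1)}\eta$. Here $\sigma_{cc}=\sigma_{wt}=\sigma_{ss}=\sigma_{su}=1$ and $\sigma_{uu}=2$.

In each copy, some clause $w$ has $|B_{wc}|\le\sqrt{\eta'}$ for all its variables. Otherwise (10) would again yield a consistent satisfying assignment. Then (9) and (8) give
$$|y|+|x-1|\le d^{O(1)}\sqrt{\eta'}\le\tfrac12$$
for large $C$. By (11), every sink coefficient is at most $2\eta'$ in absolute value. Given $B$, the $d+|E_b|\ge d+kM$ free entries of $\Omega$ are confined as in part (a). By (14),
$$2\ln(Z/\hat L)\le-(d+2kM)\ln n+O(|E|\ln(d\ln n)).\tag{16}$$

The leading terms of (15) and (16) differ by
$$(3kM-|E|)\ln n\ \ge\ \Big(\frac12-\frac3{2L}\Big)|E|\ln n.$$
For sufficiently large $L$ and $C$, the two bounds are separated by more than $(\frac12-\varepsilon)|E|\ln n$. This exceeds twice the allowed error. The value $\ln\hat L=-\frac n2(\ln\det(2\pi S)+d)$ can be computed to the required accuracy in polynomial time. An approximation to $2\ln Z$ therefore decides satisfiability. □

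### A.7 Proof of Theorem 4.1

We use two standard facts from real algebraic geometry (Basu et al., 2006). First, for formulas with a fixed number of real variables, quantifier elimination and decision take time polynomial in the number, degrees and coefficient lengths of the polynomials and in the formula length. Second, a positive semialgebraic function of $\eta$ is asymptotic to $c\eta^q$ as $\eta\downarrow0$, with $c>0$ and $q$ rational.

**Eliminating the directed coefficients.** By (4), it suffices to compute $\tau(K_D)$ for one district. Fix the other districts at $\theta^0$. For fixed $\Omega_D$, the function $K_D$ is a strictly convex quadratic in $B_D$. Let $\hat B_D(\Omega_D)$ be its minimizer, and define
$$Q(\Omega_D)=\|\Omega-W(B)\|_F^2\qquad\text{at }B_D=\hat B_D(\Omega_D).$$
Completing the square and using (3), (T1) and (T2), we obtain
$$\tau(K_D)=\sum_{v\in D}|\mathrm{pa}(v)|+\tau(Q).$$

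The function $Q$ has $m\le p(p+1)/2$ variables, which we call $x_1,\dots,x_m$. The minimizer $\hat B_D$ solves a linear system of order at most $pd$. After multiplication by $\det\Omega_D$, its entries are polynomials of degree less than $p$. By Cramer's rule and interpolation, $Q$ is a rational function whose numerator and denominator can be computed in polynomial time. The denominator does not vanish for $\Omega_D\succ0$.

**A semialgebraic substitute for volume.** For $\kappa>1$, put
$$A(\kappa,\eta)=\{x:\ I/\kappa\preceq\Omega_D\preceq\kappa I,\ Q(x)\le\eta^2\}\subseteq[-\kappa,\kappa]^m.$$
For $w>0$, define formulas $\Phi_j(x_1,\dots,x_j,w)$ by backward induction, with $\kappa$ and $\eta$ as further free variables. Let $\Phi_m$ say that $x\in A(\kappa,\eta)$ and $w\le1$. Let $\Phi_{j-1}$ be
$$\exists\,a<b\ \ \exists\,w'>0:\quad w\le(b-a)w'\ \text{ and }\ \forall x_j\in(a,b)\ \ \Phi_j(x_1,\dots,x_j,w').$$
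Let $V_j(x_1,\dots,x_j)$ be the supremum of the $w$ satisfying $\Phi_j$, or zero if there are none. In particular, $V_m$ is the indicator function of $A(\kappa,\eta)$.

We claim that, for each $0<\alpha<1$,
$$V_0\le\mathrm{vol}\,A(\kappa,\eta)\le C_{\alpha,\kappa}V_0^\alpha,\tag{17}$$
where $C_{\alpha,\kappa}$ does not depend on $\eta$.

By induction and Fubini's theorem, $\Phi_j$ implies that the slice of $A(\kappa,\eta)$ over $(x_1,\dots,x_j)$ has volume at least $w$. This gives the first inequality.

For the second, the sets $\{x_j:\Phi_j(x_1,\dots,x_j,w)\}$ form a semialgebraic family. Each is therefore a union of at most $N$ intervals and points, with $N$ independent of all the free variables. By the definition of $\Phi_{j-1}$, each interval has length at most $V_{j-1}/w$. Since $\Phi_j$ is preserved when $w$ decreases, the set $\{x_j:V_j>w\}$ has measure at most $\min(2\kappa,NV_{j-1}/w)$. Hence
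$$\int V_j^\alpha\,dx_j\le\int_0^\infty\alpha w^{\alpha-1}\min\Big(2\kappa,\frac{NV_{j-1}}w\Big)\,dw\le\Big(2\kappa+\frac{\alpha N}{1-\alpha}\Big)V_{j-1}^\alpha,$$
where the last integral is split at $w=V_{j-1}$. Applying this for $j=m,\dots,1$ proves (17).

**Finding the exponent.** By (T4) and (17), we have $V_0\le\eta^{\tau(Q)-o(1)}$ for every $\kappa$. For all sufficiently large $\kappa$, we have $V_0=\eta^{\tau(Q)+o(1)}$. Since $V_0$ is semialgebraic, it is then asymptotic to a positive multiple of $\eta^{\tau(Q)}$.

The formula $\Phi_0$ has $4m$ quantified variables. Quantifier elimination expresses it through polynomials in $(\kappa,\eta,w)$ of degree at most some $\delta$, which is polynomial in the input size.

Fix a sufficiently large $\kappa$. For each small $\eta$, the number $V_0$ is a boundary point of $\{w:\Phi_0\}$. So it is a root of one of these polynomials that is not identically zero in $w$. Consequently, some nonzero polynomial in $(\eta,w)$ of degree at most $\delta$ vanishes at $(\eta,V_0)$ along a sequence $\eta\to0$. Two of its monomials must have the same order along this sequence. It follows that $\tau(Q)=i/j$ for integers $0\le i\le\delta$ and $1\le j\le\delta$.

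For each such fraction, the sentence
$$\exists\kappa>1\ \ \exists c>0\ \ \forall\eta\in(0,c)\ \ \exists w>0:\qquad\Phi_0\ \text{ and }\ w^j\ge c\,\eta^i$$
holds exactly when $\tau(Q)\le i/j$. There are polynomially many fractions, and each sentence has a fixed number of variables. We decide all of them in polynomial time and return the smallest fraction whose sentence is true. □
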